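# Social Learning with Unknown Clusters over Finite-Rate Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Social learning with non-Bayesian local updates matches the error exponent of the centralized posterior both for independent data and for clusters of agents with identical data, provided that the clusters are known. We study how much of this guarantee survives when the clusters are unknown and each link has a finite rate. The $N$ agents share one continuous likelihood model and communicate over a known, connected, undirected graph. We show that the largest fraction of the Bayesian exponent that one strategy can secure for all cluster configurations is given by an explicit cut parameter of the graph, up to a factor $O(\log N)$ in general and a constant factor on trees. At a fixed rate, this fraction has exact order $N^{-1/(d+1)}$ on $d$-dimensional grids. Retaining the whole exponent requires a rate inversely proportional to the edge expansion, again up to $O(\log N)$. The constants may depend on the likelihoods. The impossibility results cover all interactive and randomized strategies.**

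***Index Terms*—Social learning, dependent data, error exponents, communication constraints, graph partitioning.**

## I. Introduction and Related Work

A group of $N$ agents wants to identify a hypothesis $\theta_0$ from a finite set $\Theta$. At time $i$, agent $k$ observes a sample $\boldsymbol{\xi}_{k,i}$ with marginal likelihood $L(\xi|\theta_0)$ and communicates with its neighbors on a graph. If several agents draw on the same source, pooling their beliefs counts the same evidence repeatedly. Bordignon, Kayaalp, Matta, and Sayed [1] correct this effect through the local update

$$\boldsymbol{\psi}_{k,i}(\theta)\propto\boldsymbol{\mu}_{k,i-1}(\theta)\,L^{\gamma_k}(\boldsymbol{\xi}_{k,i}|\theta),\qquad \gamma_k\propto\frac{1}{v_k|\mathcal C_k|}, \tag{1}$$

followed by geometric averaging of the intermediate beliefs $\boldsymbol\psi$ into new beliefs $\boldsymbol\mu$. Here $v$ is the Perron eigenvector of the combination matrix, and $\mathcal C_k$ is the cluster of agents whose data coincide with those of agent $k$. With $M$ independent clusters, this rule attains the Bayesian error exponent $MC$, where $C$ is the Chernoff information of one source. Independent data correspond to $M=N$.

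Rule (1) must be told the clusters, and a natural improvement is to let the agents discover them. With continuous data this seems to cost nothing. Exchanging one sample exactly reveals the clusters, and even over finite-rate links the probability of a false match can be made to decay exponentially. However, the target error probability also decays exponentially, with an exponent that grows with $M$. We show that on many networks the verification of the clusters cannot keep up.

For independent data, Huang and Wang [2] also attain the Bayesian exponent by inverse Perron weighting, and they estimate the weights online. The losses due to decentralization studied in [2] and in the recent works [3], [4] are constant factors in the error probability, which leave the exponent intact. Classical results on rate-limited testing [5], [6] concern a few terminals and do not address scaling over a network. In [7], the assignment of sensors to groups is unknown, but the data are independent and reach a fusion center. Duplicate-insensitive aggregation [8] and element distinctness over graphs [9] are related computational tasks, studied under other performance criteria. To our knowledge, the cost of unknown clusters in terms of error exponents has not been characterized. We obtain three results, for a common continuous likelihood model and an undirected network.

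First, we bound the performance of every finite-rate strategy in terms of a cut parameter $\phi$ of the graph. For example, on a path with fixed link rate, a strategy that attains the Bayesian exponent for one particular clustered configuration has exponent $O(\sqrt N)$, instead of $NC$, on independent data. Thus, on long paths no single strategy is optimal in both scenarios of [1].

Second, we construct a strategy that secures a fraction $\Omega(\phi/\log N)$ of the Bayesian exponent for all configurations, while no strategy secures more than $O(\phi)$. We remove the logarithm on trees and grids.

Third, we determine, up to a factor $O(\log N)$, the link rate at which unknown clusters cease to cost anything in the exponent.

Several tools come from elsewhere. The performance criterion is a competitive minimax criterion in the sense of Feder and Merhav [10]. The rectangle property of protocols and the use of fingerprints are standard in communication complexity [11]. The routing relies on a theorem of Räcke [12]. The parameter $\phi$ is a normalized variant of edge integrity [13], whose vertex analogue arises in corruption detection [14].

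## II. Assumptions

**Assumption 1 (Finite-Rate Network).** *The agents are the nodes of a connected undirected graph $G$, with $N\ge3$. Each agent knows $G$ and its own position. During the first $i$ rounds, each link carries $\lfloor iR/\log 2\rfloor$ bits in each direction, where $R>0$ is the rate in nats.* □

A *strategy* is any measurable rule by which the agents compute messages and decisions from their own data, the messages already received, and a shared random seed independent of the data. The seed can also supply private coins. Memory and computation are unrestricted, and different neighbors may be sent different messages. In particular, every implementation of (1) with quantized messages and learned weights is a strategy.

**Assumption 2 (Common Likelihoods).** *All agents have the same known likelihoods $L(\xi|\theta)$. These are probability densities on a Euclidean space, with positive and finite Kullback-Leibler (KL) divergences between distinct hypotheses.* □

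**Assumption 3 (Unknown Clusters).** *The agents are divided into clusters by a fixed, unknown partition $\mathcal P$, called the configuration. Agents in the same cluster observe identical samples. Given the hypothesis, samples are independent across clusters and over time.* □

Clusters need not be connected in $G$. We write $\mathcal P_{\rm ind}$ for the partition into singletons. Let

$$C\triangleq\min_{\theta\ne\theta'}\,\max_{0\le s\le1}\,-\log\int L^{1-s}(\xi|\theta)L^{s}(\xi|\theta')\,d\xi. \tag{2}$$

Fix a pair $\theta_1,\theta_2$ attaining the minimum, and let $D$ be the larger of the two KL divergences between them. Then $0<C\le D$.

## III. Performance Analysis

Let $p_{k,i,\theta_0}$ be the probability that the decision of agent $k$ at time $i$ differs from the true hypothesis $\theta_0$. The exponent of a strategy under configuration $\mathcal P$ is

$$\mathscr E(\mathcal P)\triangleq\min_{k,\theta_0}\,\liminf_{i\to\infty}-\frac{\log p_{k,i,\theta_0}}{i}. \tag{3}$$

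By Chernoff's theorem, $\mathscr E(\mathcal P)\le|\mathcal P|C$, which is the exponent of the centralized posterior that knows $\mathcal P$. We define the *efficiency* of the network as

$$\eta(G,R)\triangleq\sup_{\text{strategies}}\ \min_{\mathcal P}\frac{\mathscr E(\mathcal P)}{|\mathcal P|\,C}. \tag{4}$$

Some graph quantities are also needed. For a set $S$ of agents, $\partial S$ is the set of links with exactly one endpoint in $S$. For a partition $\mathcal U$ of the agents into *regions*, $e(\mathcal U)$ is the number of links joining different regions. Define

$$f_r(\mathcal U)\triangleq\sum_{U\in\mathcal U}\min\{r,|U|\},\qquad \phi(G,R)\triangleq\min_{\mathcal U,\,r}\frac{r+(R/C)\,e(\mathcal U)}{f_r(\mathcal U)}, \tag{5}$$

where $r$ ranges over the positive integers. We have $0<\phi\le1$, and $\phi$ is small when removing a few links breaks the network into many sizable pieces.

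### A. Limits for Arbitrary Strategies

The first step is to bound the probability that independent regions imitate dependent ones. For a law $\mathsf B$ of one round of data, $\mathsf B_U$ denotes its marginal on region $U$.

**Lemma 1 (Imitation).** *Let $\mathsf P$ be the law of one round of data under configuration $\mathcal P$ and hypothesis $\theta$. Let $\mathcal U$ be such that every cluster lies within one region. Suppose that, when a strategy is run on data drawn independently over time from some law $\mathsf B$, agent $k$ rejects $\theta$ with probability at least $1/2$ at infinitely many times. Then*

$$\mathscr E(\mathcal P)\le\sum_{U\in\mathcal U}\mathrm{KL}(\mathsf B_U\|\mathsf P_U)+4R\,e(\mathcal U). \tag{6}$$

*Proof:* Write $d_U=\mathrm{KL}(\mathsf B_U\|\mathsf P_U)$, which we may assume finite. Fix $\delta>0$, a time $i$, and a value of the seed. The *record* $\tau_U$ of a region consists of all bits that crossed $\partial U$ up to time $i$, together with the decision of agent $k$ at time $i$ if $k\in U$. It takes at most $K_U=|\Theta|e^{2iR|\partial U|}$ values.

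Let $A_U(\tau_U)$ be the set of data histories of $U$ that produce the outgoing bits and the decision listed in $\tau_U$ when the region is fed the incoming bits listed in $\tau_U$. If the records $(\tau_U)$ arise from some execution, induction over the rounds shows that all data in $\prod_U A_U(\tau_U)$ produce these same records. The regions are independent under $\mathsf P$, so this product set has probability $\prod_U\mathsf P_U^{\otimes i}(A_U(\tau_U))$.

Call a record *light* if

$$\mathsf P_U^{\otimes i}(A_U(\tau_U))<K_U^{-1}e^{-i(d_U+2\delta)}. \tag{7}$$

The union of the sets $A_U(\tau_U)$ over light records has $\mathsf P_U^{\otimes i}$-probability at most $e^{-i(d_U+2\delta)}$. Its $\mathsf B_U^{\otimes i}$-probability is therefore at most

$$e^{-i\delta}+\mathsf B_U^{\otimes i}\left[\log\frac{d\mathsf B_U^{\otimes i}}{d\mathsf P_U^{\otimes i}}>i(d_U+\delta)\right]. \tag{8}$$

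This bound does not depend on the seed, and it vanishes by the law of large numbers. The data of $U$ always belong to the set associated with the realized record. Hence, under $\mathsf B$, the probability that some record is light vanishes.

It follows that, at infinitely many times, with probability at least $1/4$ under $\mathsf B$, agent $k$ rejects $\theta$ and no record is light. Such an execution thus exists for a set of seeds of probability at least $1/4$. Using its product set for each of these seeds, we obtain

$$p_{k,i,\theta}\ge\frac14\prod_{U\in\mathcal U}K_U^{-1}e^{-i(d_U+2\delta)}. \tag{9}$$

Since $\sum_U|\partial U|=2e(\mathcal U)$ and $\delta$ is arbitrary, (6) follows. ■

Every decision rejects at least one of $\theta_1,\theta_2$. Therefore, for any law $\mathsf B$ and any agent, the rejection condition of the lemma holds for $\theta_1$ or for $\theta_2$. We will choose $\mathsf B$ so that both alternatives are costly.

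**Theorem 1 (Impossibility).** *Under Assumptions 1–3, the following hold.*

*(a) Let $0<\epsilon\le1$, and let all regions of $\mathcal U$ have at most $r$ agents. There is a configuration $\mathcal P$ such that every strategy with $\mathscr E(\mathcal P)\ge\epsilon|\mathcal P|C$ satisfies*

$$\mathscr E(\mathcal P_{\rm ind})\le\Big(1+\frac{rD}{\epsilon C}\Big)D+4R\,e(\mathcal U). \tag{10}$$

*(b) The efficiency satisfies*

$$\eta(G,R)\le\max\{8,\,2D/C\}\;\phi(G,R). \tag{11}$$

*Proof:* (a) Let $n=\lfloor rD/(\epsilon C)\rfloor+1$. If $n>N$, the right side of (10) exceeds $NC$ and there is nothing to prove. Otherwise, choose a set $Y$ of $n$ agents. Color the other agents with $r$ colors so that no color repeats within a region. Let $\mathcal P$ consist of the singletons of $Y$ and the nonempty color classes. Under $\mathsf B$, the clusters of $\mathcal P$ receive independent samples, drawn from $L(\cdot|\theta_2)$ on $Y$ and from $L(\cdot|\theta_1)$ elsewhere.

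If the rejection condition held for $\theta_2$, Lemma 1 with a single region would give $\mathscr E(\mathcal P)\le rD<\epsilon nC\le\epsilon|\mathcal P|C$, contrary to assumption. It therefore holds for $\theta_1$, and we apply the lemma to $\mathcal P_{\rm ind}$ and $\mathcal U$. Within each region the samples are independent under $\mathsf B$, so only the agents of $Y$ contribute to the divergences. Their total contribution is at most $nD$, which proves (10).

(b) Fix any $\mathcal U$ and $r$. Color each region $U$ with the colors $1,\dots,\min\{r,|U|\}$, using each at least once. Split the regions into two families, possibly with one empty. For family $a\in\{1,2\}$, let $F_a$ be the sum and $r_a$ the maximum of $\min\{r,|U|\}$ over its regions, both being zero for an empty family.

Choose the split that minimizes $|F_1-F_2|$. Then $F_2-F_1\le r_2$, since otherwise moving a region attaining $r_2$ would reduce the imbalance. Likewise, $F_1-F_2\le r_1$.

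In configuration $\mathcal P_1$, each color class *within a region* of family 1 is a cluster, while all agents of family 2 with the same color form one cluster. Define $\mathcal P_2$ by exchanging the families. Then

$$|\mathcal P_1|=F_1+r_2\ge\max\{F_1,F_2\}\ge f_r(\mathcal U)/2, \tag{12}$$

and the same lower bound holds for $|\mathcal P_2|$.

Under $\mathsf B$, all agents of family $a$ with the same color share one sample from $L(\cdot|\theta_a)$, independently across colors and families. By symmetry, suppose that the rejection condition holds for $\theta_1$. Apply Lemma 1 to $\mathcal P_1$, after merging the regions of family 2 into one. On each region of family 1 the two laws coincide. On the merged region the divergence is at most $r_2D$. Merging does not increase the number of cut links, so

$$\mathscr E(\mathcal P_1)\le rD+4R\,e(\mathcal U). \tag{13}$$

Dividing by $|\mathcal P_1|C$, using (12), and minimizing over $\mathcal U$ and $r$ gives (11). ■

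Each part uses only two configurations. The loss therefore persists when the agents lack just one bit of information about the clusters.

### B. A Strategy for Unknown Clusters

A *routing tree* for $G$ is a finite tree whose nodes include the agents. Each node is hosted by an agent, with the agents hosting themselves, and each tree edge $t$ is assigned a path in $G$ between the hosts of its endpoints. Removing $t$ splits the agents into two sets, and $c(t)$ denotes the number of links of $G$ between them. The *load* of a link is the sum of $c(t)$ over the tree edges whose paths use it.

Let $\beta\ge1$ be any number for which there are finitely many routing trees $\mathcal T_m$, with positive weights $\alpha_m$ summing to one, such that the weighted average load of every link is at most $\beta$. Räcke's theorem [12] states that every connected graph admits $\beta=O(\log N)$, with an absolute constant. If $G$ is a tree, it serves as its own routing tree and $\beta=1$.

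**Theorem 2 (Achievability).** *Under Assumptions 1–3,*

$$\eta(G,R)\ge\frac{\phi(G,R/\beta)}{6}\ge\frac{\phi(G,R)}{6\beta}. \tag{14}$$

We first describe three devices that will be used again later. Time is divided into epochs of $T$ rounds, and we let $T\to\infty$ after computing the exponent. In estimates involving $T$, constants may depend on $G$, $R$, and the likelihoods. We write $M=|\mathcal P|$.

*Words.* By Lyapunov's theorem [15], given finitely many atomless probability measures and a positive integer $K$, the sample space can be split into $K$ sets having probability $1/K$ under each measure. Hence a common map converts the first sample of an epoch into any prescribed number of bits that are independent and fair under every hypothesis. A *word of rate $w$* is a block of $\lfloor w(T-\sqrt T)/\log2\rfloor$ of these bits. Words coincide within a cluster and are independent across clusters. A union bound over equality patterns gives, for $n\le M$,

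$$\mathbb P[\text{the agents hold at most }n\text{ distinct words}]\le e^{-Tw(M-n)+o(T)}. \tag{15}$$

*Votes.* Each agent computes a maximum-likelihood decision from the other $T-1$ samples, with a common rule for ties. Votes are independent of words. By Chernoff's bound, a cluster votes wrongly with probability at most $|\Theta|e^{-(T-1)C}$. Thus, for $x\ge0$,

$$\mathbb P[\text{at least }x\text{ clusters vote wrongly}]\le e^{-TCx+o(T)}. \tag{16}$$

*Pipelining.* The data of each epoch are processed through a fixed finite sequence of link transmissions, padded to fixed lengths. The $q$th transmission concerning epoch $j$ takes place during epoch $j+q$. In each epoch, a link then carries at most the traffic of one complete computation, and the resulting bounded delay does not affect exponents. For large $T$, a link can carry words of total rate $R$ together with $O(\log T)$ further bits.

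*Proof of Theorem 2:* The second inequality follows from (5). For the first, set $\phi=\phi(G,R/\beta)$ and $w=\phi C/3$. For each tree $\mathcal T_m$, every agent forms an *item* consisting of its vote and a word of rate $\alpha_mw$. Different trees use disjoint blocks of bits.

Root each tree arbitrarily and process it from the leaves upward. A node collects the items received from its children, adds its own if it is an agent, and deletes duplicates. It forwards the resulting set over its parent edge $t$ if the set has at most $Rc(t)/(\beta w)$ items. Otherwise it forwards nothing, and we call $t$ *blocked*. Edge $t$ of $\mathcal T_m$ carries words of total rate at most $\alpha_mRc(t)/\beta$, so each link carries words of total rate at most $R$.

Every node announces to all agents how many of its items vote for each hypothesis, which takes $O(1)$ bits. Let $\boldsymbol r$ be the largest number of items held by any node of any tree. The *verdict* of the epoch is the plurality vote among the items of the first node attaining $\boldsymbol r$.

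We claim that $\boldsymbol r$ is large whenever there are many distinct words. Fix a tree and delete its blocked edges. The nonempty sets of agents in the resulting components form a partition $\mathcal U$. The top node of the component containing $U$ holds exactly the distinct items of $U$, and there are at most $\min\{\boldsymbol r,|U|\}$ of them. Therefore, the number of distinct words in this tree is at most $f_{\boldsymbol r}(\mathcal U)$.

Every link between different regions is counted in $c(t)$ for some blocked edge $t$. Each blocked edge leaves the top node of its own component, and that node holds more than $Rc(t)/(\beta w)$ items. Consequently,

$$\frac R\beta\,e(\mathcal U)\le\frac R\beta\sum_{t\text{ blocked}}c(t)\le w\,f_{\boldsymbol r}(\mathcal U). \tag{17}$$

Combining (17) with the definition of $\phi$ yields

$$\phi f_{\boldsymbol r}(\mathcal U)\le\boldsymbol r+\frac{R}{\beta C}\,e(\mathcal U)\le\boldsymbol r+\frac\phi3f_{\boldsymbol r}(\mathcal U). \tag{18}$$

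Thus $\boldsymbol r\ge2\phi\boldsymbol n/3$, where $\boldsymbol n$ is the maximum over the trees of the number of distinct words.

Distinct items at a node come from distinct clusters. A wrong verdict therefore requires at least $\boldsymbol r/2\ge\phi\boldsymbol n/3$ clusters to vote wrongly. The words of different trees are independent and their rates sum to $w$, so (15) gives $\mathbb P[\boldsymbol n=n]\le e^{-Tw(M-n)+o(T)}$. Using (16) and the independence of votes and words, the probability $q_T$ of a wrong verdict satisfies

$$q_T\le\sum_{n=1}^Me^{-Tw(M-n)-TC\phi n/3+o(T)}=e^{-T\phi MC/3+o(T)}. \tag{19}$$

Finally, each agent outputs the most frequent verdict so far. After $J$ verdicts, an error requires at least half of them to be wrong, which has probability at most $2^Jq_T^{J/2}$. The exponent is therefore at least $\phi MC/6-o(1)$ as $T\to\infty$. The strategy does not depend on $\mathcal P$, and there are finitely many configurations, so (14) follows. ■

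### C. Rate Needed for the Full Exponent

A constant fraction of the exponent can survive a bottleneck, because the verdict may be formed on one side of it. The full exponent is governed instead by the edge expansion

$$h\triangleq\min_{1\le|S|\le N/2}\frac{|\partial S|}{|S|}. \tag{20}$$

**Theorem 3 (Critical Rate).** *Under Assumptions 1–3, there is a constant $\kappa>0$, depending only on the likelihoods, such that*

$$R<\frac\kappa h\ \Longrightarrow\ \eta(G,R)<1,\qquad\quad R\ge\frac{\beta C}{h}\ \Longrightarrow\ \eta(G,R)=1. \tag{21}$$

*Proof:* We start with the first implication. Let $L_s\propto L^{1-s}(\cdot|\theta_1)L^s(\cdot|\theta_2)$, with log-normalizer $\Lambda(s)$, and let $g_a(s)=\mathrm{KL}(L_s\|L(\cdot|\theta_a))-C$. Then

$$g_1=s\Lambda'-\Lambda-C,\qquad g_2=-(1-s)\Lambda'-\Lambda-C. \tag{22}$$

At the minimizer $s^\star\in(0,1)$ of $\Lambda$, both functions vanish, while $g_1'=s^\star\Lambda''>0$ and $g_2'=-(1-s^\star)\Lambda''<0$. Put $s_-=s^\star-2\delta$ and $s_+=s^\star+3\delta$. A first-order expansion shows that, for some $\delta>0$ and $\kappa>0$,

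$$2g_1(s_-)+g_1(s_+)\le-8\kappa,\qquad g_2(s_-)+g_2(s_+)\le-8\kappa. \tag{23}$$

Let $S$ attain (20), and let $n=\min\{|S|,\lfloor N/3\rfloor\}$. Since $N\ge3$, we have $n\ge|S|/2$. Form $n$ disjoint pairs, each with one agent in $S$ and one outside, and select $n$ further agents. Let $\mathcal P$ have the pairs as clusters and all other agents as singletons. Under $\mathsf B$, the clusters receive independent samples, drawn from $L_{s_-}$ for the pairs, $L_{s_+}$ for the selected agents, and $L_{s^\star}$ for the rest.

If the rejection condition holds for $\theta_2$, apply Lemma 1 to $\mathcal P$ with a single region. If it holds for $\theta_1$, apply the lemma to $\mathcal P_{\rm ind}$ with regions $S$ and $S^c$, on each of which $\mathsf B$ is a product law. By (23), every strategy satisfies

$$\mathscr E(\mathcal P)\le|\mathcal P|C-8\kappa n\quad\text{or}\quad\mathscr E(\mathcal P_{\rm ind})\le NC-8\kappa n+4Rh|S|. \tag{24}$$

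When $Rh<\kappa$, both bounds fall below the Bayesian exponent by an amount independent of the strategy. Hence $\eta<1$.

For the second implication, root each routing tree at a centroid, so that the set $S_t$ of agents below any edge $t$ has size at most $N/2$. Then $|S_t|\le c(t)/h$. On $\mathcal T_m$, every agent sends a word of rate $\alpha_mC$ to the root, with disjoint blocks of bits for different trees. Each link carries total rate at most $\beta C/h\le R$.

The roots announce which agents have equal words. Agents that agree on all trees form an estimated cluster. The estimated partition $\widehat{\boldsymbol{\mathcal P}}$ can only merge true clusters, and (15) gives

$$\mathbb P\big[|\widehat{\boldsymbol{\mathcal P}}|=n\big]\le e^{-TC(M-n)+o(T)},\qquad 1\le n\le M. \tag{25}$$

For each pair $\theta\neq\theta'$, agent $k$ computes the log-likelihood ratio of $\theta$ against $\theta'$ on its other $T-1$ samples. It rounds the ratio toward zero to an integer and clips it to $[-T^2,T^2]$. The result $\boldsymbol\lambda_k^{\theta\theta'}$ is sent to all agents using $O(\log T)$ bits. Everyone then applies the cluster discount of (1) to the estimated clusters:

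$$\boldsymbol z^{\theta\theta'}=\sum_{\mathcal C\in\widehat{\boldsymbol{\mathcal P}}}\frac1{|\mathcal C|}\sum_{k\in\mathcal C}\boldsymbol\lambda_k^{\theta\theta'}. \tag{26}$$

Suppose that $\theta$ is true, and let $s\in(0,1)$ be the maximizer in (2) for this pair. The transmitted value either equals $T^2$ or is at least the exact ratio minus one. Hence

$$\mathbb E\,e^{-s\boldsymbol\lambda_k^{\theta\theta'}}\le e^{1-(T-1)C}+e^{-sT^2}=e^{-TC+o(T)}. \tag{27}$$

The estimated partition is independent of these ratios. Conditionally on it, the averages in (26) are mutually independent, and each obeys (27) by convexity. Together with (25), this gives

$$\mathbb E\,e^{-s\boldsymbol z^{\theta\theta'}}\le\sum_{n=1}^Me^{-TC(M-n)-TCn+o(T)}=e^{-TMC+o(T)}. \tag{28}$$

The agents sum (26) over the epochs and select a hypothesis whose sums against all others are positive, deciding arbitrarily if none exists. By antisymmetry there is at most one. Markov's inequality, independence of the epochs, and a union bound over $\theta'$ give an exponent of at least $MC-o(1)$ as $T\to\infty$. ■

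If the clusters are known, the last construction needs no words and sends only $O(\log T)$ bits per epoch. It then approaches the Bayesian exponent at every $R>0$. The losses above thus arise only when the clusters are unknown *and* the rate is finite.

## IV. Illustrative Examples

In this section the likelihoods are fixed, as is $R$ unless otherwise stated. The symbol $\asymp$ denotes equality up to factors independent of $N$.

### A. Paths and Planar Networks

Cut a path into intervals of $r$ agents, with a possibly shorter last one, so that $e(\mathcal U)\le N/r$. For two Gaussian likelihoods with equal variance, $D=4C$. Take $\epsilon=1$ and $r=\lceil\frac12\sqrt{NR/C}\rceil$ in Theorem 1(a). Any strategy that attains the Bayesian exponent for the configuration given there satisfies

$$\mathscr E(\mathcal P_{\rm ind})\le16\sqrt{NRC}+20C, \tag{29}$$

whereas the Bayesian exponent for independent data is $NC$.

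No network has efficiency of smaller order than $N^{-1/2}$. Indeed, a partition of a spanning tree into $n$ regions has $r+e(\mathcal U)\ge r+n-1\ge\sqrt{rn}$ and $f_r(\mathcal U)\le\min\{N,rn\}\le\sqrt{Nrn}$. Applying Theorem 2 to that tree gives $\eta\ge\min\{1,R/C\}/(6\sqrt N)$.

In a planar graph, deleting $O(N/\sqrt r)$ nodes leaves components of size at most $r$ [16]. Take these components and the individual deleted nodes as regions, with $r=\lceil N^{2/3}\rceil$. Theorem 1(b) then gives $\eta=O(N^{-1/3})$ for all planar networks of bounded degree.

### B. Grids

**Theorem 4 (Grids).** *Under Assumptions 1–3, for fixed $d\ge1$, rate, and likelihoods, the $d$-dimensional grid with $N=\ell^d$ agents has*

$$\eta\asymp N^{-1/(d+1)}. \tag{30}$$

*Proof:* For the upper bound, cut the grid into boxes of side $b=\lceil N^{1/(d+1)}\rceil$, with smaller boxes at the boundary. With $r=b^d$, we have $f_r(\mathcal U)=N$ and $e(\mathcal U)\le dN/b$. Theorem 1(b) gives the claimed order.

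For the lower bound, let $b$ be the largest power of two not exceeding $N^{1/(d+1)}$. Cover the grid with $K=\lceil\ell/b\rceil^d=O(N^{1/(d+1)})$ cubes of side $b$, with each agent in at most $2^d$ cubes. Each agent forms one item from its vote and a word of rate $w$.

For fixed $d$, a cube of side $b$ with one item per node can sort its items in $O(b)$ steps, each moving $O(1)$ items per link [17]. A second sort, keyed by destination rank, delivers a copy of each item to the holder of the next one. Each holder then knows whether its item is the first of its kind, and announces this fact along with the item's vote. These operations fit within rate $R$ for some $w\asymp1/b$.

The verdict is the plurality vote among the distinct items of the cube that has the most. If the grid contains $n$ distinct words, this cube has at least $n/K$ distinct items. By (15) and (16),

$$q_T\le\sum_{n=1}^Me^{-Tw(M-n)-TCn/(2K)+o(T)}\le e^{-TM\min\{w,\,C/(2K)\}+o(T)}. \tag{31}$$

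Combining the verdicts as in Theorem 2 gives $\eta\ge\frac12\min\{w/C,\,1/(2K)\}$, which has the required order. ■

### C. Well-Connected Networks

In any partition, at most one region has more than $N/2$ agents. Hence $f_r(\mathcal U)\le r+2e(\mathcal U)/h$, and so $\phi\ge\min\{1,hR/(2C)\}$. On expanders, where $h$ is bounded away from zero, Theorem 2 gives $\eta=\Omega(1/\log N)$, and Theorem 3 shows that a rate $O(\log N)$ yields $\eta=1$. On a star, $h=\beta=1$, so $R\ge C$ suffices. On a path, $h=1/\lfloor N/2\rfloor$ and $\beta=1$, so the required rate is linear in $N$. Table I collects these conclusions.

| Network | Efficiency at fixed rate | Critical rate for $\eta=1$ |
|---|---|---|
| Path | $N^{-1/2}$ | $N$ |
| Square grid ($h\asymp N^{-1/2}$) | $N^{-1/3}$ | between $\sqrt N$ and $\sqrt N\log N$ |
| Bounded-degree expander | between $1/\log N$ and $1$ | between $1$ and $\log N$ |
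| Star | $1$ | $1$ |

TABLE I. Orders of growth with unknown clusters.

## V. Conclusion

Knowledge of the clusters cannot in general be removed from the guarantee of [1] when the links have finite rate. Without it, the attainable fraction of the Bayesian exponent depends on how easily the graph breaks into pieces, and it vanishes polynomially in $N$ on grids and bounded-degree planar networks.

A gap of $O(\log N)$ remains on general graphs. It comes from routing, and we do not know whether coding inside the network can remove it. Our strategies also rely on a common continuous likelihood model and on exact duplication within clusters. The impossibility proofs apply unchanged to discrete data, and their bounds constrain any strategy for a broader dependence model that includes the configurations used here. Matching strategies for heterogeneous likelihoods and imperfectly correlated clusters remain to be found.
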